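# W-mappings without common fixed points: hierarchical solutions and the number of limits they require

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity method of Colao, Marino and Xu for an equilibrium problem and $N$ nonexpansive mappings that need not have a common solution. The nesting of the $W$-mapping leads to a hierarchy of variational inequalities, which we assume to be solvable. For piecewise affine data in finite dimension, the method converges to the hierarchical solution when the ratios between the weights of successive levels tend to zero, at arbitrary relative speeds, and the viscosity parameters are not summable. For arbitrary data in a Hilbert space, it reaches that solution through $N$ iterated strong limits. In dimension greater than $N$, no deterministic method based on exact evaluations of the mappings can use fewer limits. In $\mathbb R^d$, with the first constraint confined to a cube, the least-norm hierarchical solution is a function of the mappings of Baire class exactly $\min\{N,d\}$.

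*Keywords:* Equilibrium problem; $W$-mapping; Inconsistent constraints; Hierarchical variational inequality; Iterated limits; Baire class

## 1. Introduction

Throughout, $T_1,\dots,T_N$ are nonexpansive self-mappings of a real Hilbert space $H$, and $F=\bigcap_k\operatorname{Fix}(T_k)$. We fix a bounded linear operator $A$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$, an $\alpha$-contraction $f$, and numbers $0<\gamma<\bar\gamma/\alpha$ and $0<\beta<1$. We also fix a bifunction $G$ on a closed convex set $C$, satisfying the conditions of Lemma 2.1. Its set of equilibrium points is $\operatorname{EP}(G)$, and $S=S_r$ is its resolvent for a fixed $r>0$.

The $W$-mapping [1] with weights $\lambda_{n,1},\dots,\lambda_{n,N}$ is given by

$$U_{n,0}=I,\qquad U_{n,k}=\lambda_{n,k}T_kU_{n,k-1}+(1-\lambda_{n,k})I,\qquad W_n=U_{n,N}.$$

In [7], Colao, Marino and Xu considered the scheme

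$$x_{n+1}=\epsilon_n\gamma f(x_n)+\beta x_n+\big((1-\beta)I-\epsilon_nA\big)W_nSx_n, \tag{1}$$

in which they also allowed $r$ to vary. Write

$$\operatorname{VI}(K,D)=\{x\in K:\ \langle Dx,y-x\rangle\ge0\ \ \forall y\in K\}.$$

They proved strong convergence to the point of $\operatorname{VI}(F\cap\operatorname{EP}(G),A-\gamma f)$. Their weights vary slowly in a compact subinterval of $(0,1)$, and they assume

$$F\cap\operatorname{EP}(G)\ne\emptyset. \tag{2}$$

The recent work of Sulaver [20] relaxes the conditions on the weights, but still requires a common solution.

We ask what (1) computes when (2) fails. Under (2), the order of the mappings has no effect on the limit. The formula for $W_n$, however, ranks them, since $T_k$ enters with the weight $\lambda_{n,k}\cdots\lambda_{n,N}$. This suggests satisfying $T_N$ first, then $T_{N-1}$ as well as possible, and so on. Accordingly, put

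$$D_k=I-T_k\quad(1\le k\le N),\qquad D_0=\frac{A-\gamma f}{1-\beta},$$

and define

$$M_N=\operatorname{EP}(G)\cap\operatorname{Fix}(T_N),\qquad M_k=\operatorname{VI}(M_{k+1},D_k)\quad(k=N-1,\dots,0). \tag{3}$$

We replace (2) by the weaker assumption $M_1\neq\emptyset$. Then $M_0$ consists of one point $x^*$, the *hierarchical solution*. If (2) holds, $x^*$ is the limit found in [7]. If $T_k$ is the projection onto a convex set $C_k$, with $k<N$, then $M_k$ consists of the points of $M_{k+1}$ nearest to $C_k$.

For $N=2$ and without the equilibrium constraint, problem (3) has been studied extensively. Moudafi and Maingé [16] introduced an implicit net with two parameters and examined its iterated limit. Cianciaruso, Colao, Muglia and Xu [6] showed that the joint limit of this net need not exist. Maingé and Moudafi [14] and Marino and Xu [15] analysed the explicit scheme

$$x_{n+1}=\epsilon_nf(x_n)+(1-\epsilon_n)\big(\lambda_nT_1x_n+(1-\lambda_n)T_2x_n\big).$$

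To reach the solution of (3), they assume an error bound for $T_2$ and tie the relative sizes of $\lambda_n$ and $\epsilon_n$ to its exponent. Iiduka [11] instead imposes a condition on the generated sequence.

Minimization with several levels is treated, under additional hypotheses, by Cabot [5] and by Shafiei, Kungurtsev and Marecek [18]. For the replacement of priorities by weights in linear programming see [19], and for inconsistent families without priorities see [2].

In this paper we prove the following.

* If $H$ is finite dimensional and $S,T_1,\dots,T_N$ are piecewise affine, a single run of (1) converges to $x^*$. With the outer weight kept in a compact subinterval of $(0,1)$, it suffices that $\sum\epsilon_n=\infty$ and that the weight of each level be negligible against that of the level above. There is no relation between these ratios and no condition on their variation (Theorem 3.1).
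* For arbitrary data, (1) reaches $x^*$ through $N$ iterated strong limits (Theorem 3.2).
* If $\dim H>N$, no deterministic method using exact evaluations of the mappings reaches $x^*$ for all data through fewer than $N$ limits (Theorem 3.3). Thus, already for $N=2$, an extra hypothesis such as those in [11,14,15] is unavoidable for every such algorithm.
* In $\mathbb R^d$, for the least-norm problem with $\operatorname{Fix}(T_N)$ in a fixed cube, approximations that depend continuously on the mappings need exactly $\min\{N,d\}$ limits (Theorem 3.4).

Counting the limits needed to solve a problem is the idea behind Hansen's solvability complexity index [10]. Descriptive set theory was used for lower bounds on that index in [8].

## 2. Preliminaries

We write $d(x,K)$ for the distance from $x$ to $K$, and $P_K$ for the projection onto a nonempty closed convex set $K$.

**Lemma 2.1.** *(See [9].) Let $C$ be nonempty, closed and convex. Suppose that $G:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:*

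* *$G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;*
* *$\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;*
* *$G(x,\cdot)$ is convex and lower semicontinuous.*

*Then for each $x\in H$ there is exactly one $S_rx\in C$ with*

$$G(S_rx,y)+\tfrac1r\langle y-S_rx,S_rx-x\rangle\ge0\quad\forall y\in C.$$

*The mapping $S_r$ is firmly nonexpansive, and its fixed point set is $\operatorname{EP}(G)=\{x\in C:G(x,y)\ge0\ \forall y\in C\}$.*

**Lemma 2.2.** *(See [3,13].)*

(a) *If $T$ is nonexpansive and $D=I-T$, then $\langle Dx-Dy,x-y\rangle\ge\frac12\|Dx-Dy\|^2$. If $x_n\rightharpoonup x$ and $Dx_n\to v$, then $Dx=v$.*

(b) *Let $K$ be nonempty, closed and convex. If $D$ is Lipschitz and strongly monotone, $\operatorname{VI}(K,D)$ is a singleton. If $K$ is compact and $D$ is continuous, $\operatorname{VI}(K,D)\neq\emptyset$.*

The next fact is standard, and we include its proof.

**Lemma 2.3.** *Let $K$ be closed and convex, let $D=I-T$ with $T$ nonexpansive, let $q\in\operatorname{VI}(K,D)$ and put $v=Dq$. Then*

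$$\operatorname{VI}(K,D)=\{x\in K:\ Dx=v,\ \langle v,x-q\rangle=0\}.$$

*This set is closed and convex, and $\langle Dx,x-q\rangle>0$ at every other point $x$ of $K$.*

**Proof.** For $x\in K$ we have

$$\langle Dx,x-q\rangle\ge\langle v,x-q\rangle+\tfrac12\|Dx-v\|^2,$$

and both terms on the right are nonnegative. If $x$ is a solution, the left side is nonpositive, so both terms vanish. If both vanish, then $\langle Dx,y-x\rangle=\langle v,y-q\rangle\ge0$ for $y\in K$. Finally, $\{x:Dx=v\}$ is the fixed point set of the nonexpansive mapping $T+v$. □

A mapping on a finite-dimensional space is *piecewise affine* if the space is covered by finitely many closed convex polyhedra, on each of which the mapping is affine. Projections onto polyhedra are examples.

**Lemma 2.4.** *Let $D$ be monotone and piecewise affine, and constant on a convex set $M$. If $q$ lies in the relative interior of $M$, then $Dx-Dq\perp M-M$ for all $x$ near $q$.*

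**Proof.** Every $x$ near $q$ lies in one of the polyhedra containing $q$. Hence $D(q+s(x-q))-Dq=s(Dx-Dq)$ for $0<s\le1$. Let $l$ be a small vector in the span of $M-M$, so that $D(q+l)=Dq$. Monotonicity gives

$$\langle Dx-Dq,\ s(x-q)-l\rangle\ge0.$$

Let $s\to0$, and apply the result to both $l$ and $-l$. □

**Lemma 2.5.** *Let $\delta>0$ and $a_n,t_n\ge0$. Suppose that, for $m\le n<m'\le\infty$, we have $a_{n+1}\le a_n+\delta$, and also $a_{n+1}\le a_n-t_n$ whenever $a_n\ge\delta$.*

(a) *If $a_m\le2\delta$, then all the $a_n$ are at most $2\delta$.*

(b) *If $m'=\infty$ and $\sum t_n=\infty$, then $a_n\le2\delta$ for all large $n$.*

**Proof.** Part (a) follows by induction. In (b), some $a_n$ is smaller than $\delta$, and (a) applies from that index. □

In a metrizable space, $\Sigma^0_1$ denotes the open sets, $\Pi^0_k$ the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ the countable unions of $\Pi^0_k$ sets. Functions of Baire class $0$ are the continuous ones. Those of class $k+1$ are the pointwise limits of sequences of functions of class $k$. Let $\Omega=\{0,1\}^{\mathbb N}$.

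**Lemma 2.6.** *(See [12, 22.4, 24.3, 24.10].) A real function on a metrizable space is of Baire class $k$ if and only if the preimages of open sets are $\Sigma^0_{k+1}$. For each $k\ge1$, the space $\Omega$ contains a $\Pi^0_k$ set which is not $\Sigma^0_k$. The indicator of such a set is therefore not of Baire class $k-1$.*

**Definition 2.7.** (Cf. [8,10].) A *finite procedure* evaluates the mappings $T_k$ exactly at finitely many points and then returns a point of $H$. Each query, the decision to stop and the output are arbitrary deterministic functions of the answers received so far. A *tower of height $m$* computes $x^*$ on a class of families if it consists of finite procedures $\Gamma_{n_1,\dots,n_m}$ such that, for every family in the class,

$$x^*=\lim_{n_1\to\infty}\cdots\lim_{n_m\to\infty}\Gamma_{n_1,\dots,n_m}(T_1,\dots,T_N).$$

All the limits are required to exist, but only in the weak topology.

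Call $(K_\omega)_{\omega\in\Omega}$ a *closed family* if the sets $K_\omega$ are nonempty and convex, lie in one compact convex set, and $\{(\omega,x):x\in K_\omega\}$ is closed. The *lexicographic maximum* of a compact subset of $\mathbb R^k$ is obtained by maximizing the first coordinate, then the second, and so on.

**Lemma 2.8.** *For each $\Pi^0_k$ set $Z\subset\Omega$ there is a closed family in $[0,1]^k$ such that the last coordinate of the lexicographic maximum of $K_\omega$ is $\mathbf 1_Z(\omega)$.*

**Proof.** For $k=1$, take $K_\omega=[0,1]$ if $\omega\in Z$ and $K_\omega=\{0\}$ otherwise.

Assume the statement for $k$, and let $Z$ be $\Pi^0_{k+1}$. Write $\Omega\setminus Z=\bigcup_{j\ge1}Z_j$ with $Z_j\in\Pi^0_k$. Choose a family $(K^j_\omega)$ for each $Z_j$, and form the Minkowski sum

$$L_\omega=\sum_{j\ge1}2^{-j}K^j_\omega\subset[0,1]^k.$$

A diagonal argument shows that this is a closed family. A sum maximizes the first coordinate exactly when every summand does, and the same then holds for each later coordinate. So the lexicographic maximum of $L_\omega$ has the form $(a(\omega),g(\omega))$, where $a(\omega)\in\mathbb R^{k-1}$ and $g=\sum_j2^{-j}\mathbf 1_{Z_j}$.

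Let $K_\omega$ be the convex hull of the union of

$$\{(y,t,0):(y,t)\in L_\omega\}\quad\text{and}\quad\{(y,0,1):(y,t)\in L_\omega\}.$$

This is again a closed family. Its lexicographic maximum is the lexicographically larger of $(a(\omega),g(\omega),0)$ and $(a(\omega),0,1)$. The second point is the larger exactly when $g(\omega)=0$, that is, when $\omega\in Z$. □

**Lemma 2.9.** *For each closed family $(K_\omega)$ in $H$ there are proximal mappings $T_\omega$ of continuous convex functions such that $\operatorname{Fix}(T_\omega)=K_\omega$ and, for every $x\in H$:*

(a) *$\omega\mapsto T_\omega x$ is continuous;*

(b) *this function is constant near each $\omega$ for which $x\notin K_\omega$.*

**Proof.** Let $Q$ be a compact convex set containing the family. Write $\omega'\sim_n\omega$ if the first $n$ entries agree, and let $Q_n(\omega)$ be the closed convex hull of $\bigcup_{\omega'\sim_n\omega}K_{\omega'}$. By compactness and closedness of the graph, $\bigcap_nQ_n(\omega)=K_\omega$. Define

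$$\varphi_\omega(y)=\sup_{n\ge1}2^{-n}d(y,Q_n(\omega))^2,\qquad T_\omega x=\operatorname*{argmin}_y\Big(\varphi_\omega(y)+\tfrac12\|y-x\|^2\Big).$$

The function $\varphi_\omega$ is convex and continuous, vanishes exactly on $K_\omega$, and satisfies $0\le\varphi_\omega\le d(\cdot,K_\omega)^2$. Hence $\operatorname{Fix}(T_\omega)=K_\omega$, and $\partial\varphi_\omega=\{0\}$ on $K_\omega$.

Put $h(y)=(d(y,Q)+\operatorname{diam}Q)^2$. If $\omega'\sim_n\omega$, the first $n$ terms of the two suprema agree and all later terms are at most $2^{-n}h$. So $|\varphi_\omega-\varphi_{\omega'}|\le2^{-n}h$. For $p=T_\omega x$ and $p'=T_{\omega'}x$, strong convexity gives

$$\|p-p'\|^2\le2^{-n}\big(h(p)+h(p')\big).$$

The points $p,p'$ are bounded independently of $\omega,\omega'$, since the mappings are nonexpansive and have fixed points in $Q$. This proves (a).

Let $x\notin K_\omega$. Since $x-p\in\partial\varphi_\omega(p)$, we have $p\notin K_\omega$. Thus $\varphi_\omega>2^{-n}h$ on a neighbourhood of $p$, for some $n$. On that neighbourhood, $\varphi_{\omega'}=\varphi_\omega$ whenever $\omega'\sim_n\omega$. Hence $x-p\in\partial\varphi_{\omega'}(p)$, that is, $T_{\omega'}x=p$. □

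## 3. Main results

We regard the viscosity term as level $0$ and write

$$\epsilon_n=\lambda_{n,0}\lambda_{n,1}\cdots\lambda_{n,N},\qquad \pi_{n,k}=\lambda_{n,k}\cdots\lambda_{n,N}\quad(0\le k\le N),$$

where all $\lambda_{n,k}$ belong to $(0,1)$. The definition of the $W$-mapping gives

$$I-U_{n,k}=\lambda_{n,k}\big(D_kU_{n,k-1}+I-U_{n,k-1}\big),\qquad I-W_n=\sum_{k=1}^N\pi_{n,k}D_kU_{n,k-1}. \tag{4}$$

**Theorem 3.1.** *Let $H$ be finite dimensional, let $S,T_1,\dots,T_N$ be piecewise affine, and let $M_1\ne\emptyset$. Assume*

(i) *$0<a\le\lambda_{n,N}\le b<1$ for all $n$;*

(ii) *$\lim_n\lambda_{n,k}=0$ for $0\le k<N$;*

(iii) *$\sum_n\epsilon_n=\infty$.*

*Then, for every $x_1\in H$, the sequence generated by (1) converges to $x^*$.*

**Proof.** For $1\le k\le N$, let $W_n^k$ be the $W$-mapping obtained by replacing $T_1,\dots,T_{k-1}$ by $I$. Put

$$\Phi_n^k=\beta I+(1-\beta)W_n^kS,\qquad \Phi_n^0=\Phi_n^1-\epsilon_n(AW_nS-\gamma f).$$

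Then (1) reads $x_{n+1}=\Phi_n^0x_n$. We shall compare each of these iterations with exact orbits of the one above it, rather than with points of the sets $M_k$. In this way the higher levels contribute no error term.

A *$k$-orbit* is a sequence $(p_n)_{n\ge m}$, starting at any index $m$, with $p_{n+1}=\Phi_n^kp_n$. A *$(k,\eta,\rho)$-chain* is a finite or infinite sequence $x_m,x_{m+1},\dots$ such that

$$\|x_n\|\le\rho,\qquad\|x_{n+1}-\Phi_n^kx_n\|\le\eta\pi_{n,k}$$

whenever $x_{n+1}$ is defined. Consider the following two statements.

$(P_k)$ For all $\rho,\delta>0$ there are $\eta>0$ and $n_0$ such that every $(k,\eta,\rho)$-chain starting at $m\ge n_0$ has these properties:

* if $d(x_m,M_k)\le\eta$, then $d(x_n,M_k)\le\delta$ for all its terms;
* if it is infinite, then $d(x_n,M_k)\le\delta$ for all large $n$.

$(O_k)$ The points of $M_k$ that are limits of $k$-orbits are dense in $M_k$.

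The proof has five steps.

**Step 1.** Let $0\le k<N$. On each bounded set there is a constant $K$ with

$$\|\Phi_n^kx-\Phi_n^{k+1}x\|\le K\pi_{n,k}. \tag{5}$$

Moreover,

$$\|\Phi_n^kx-\Phi_n^{k+1}p\|^2\le\|x-p\|^2-2(1-\beta)\pi_{n,k}\,g_n(x,p), \tag{6}$$

where the functions $g_n$ are uniformly bounded on bounded sets and

$$g_n(x,p)\to\langle D_k\bar x,\bar x-\bar p\rangle\quad\text{as } n\to\infty,\ x\to\bar x\in M_N,\ p\to\bar p\in M_N. \tag{7}$$

*Proof of Step 1.* Let $k\ge1$, $u=Sx$ and $w=Sp$. The argument of $T_{k+1}$ is $u-\lambda_{n,k}D_ku$ in $W_n^ku$, and it is $w$ in $W_n^{k+1}w$. Taking $p=x$ gives (5). Convexity of $\|\cdot\|^2$, applied at the levels $N,\dots,k+1$, gives

$$\|W_n^ku-W_n^{k+1}w\|^2\le(1-\pi_{n,k+1})\|u-w\|^2+\pi_{n,k+1}\|u-w-\lambda_{n,k}D_ku\|^2.$$

Hence (6) and (7) hold with

$$g_n(x,p)=\langle D_ku,u-w\rangle-\tfrac12\lambda_{n,k}\|D_ku\|^2.$$

For $k=0$, (5) is immediate. The inequality $\|y+z\|^2\le\|y\|^2+2\langle z,y+z\rangle$ gives (6) with

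$$g_n(x,p)=\frac1{1-\beta}\big\langle AW_nSx-\gamma f(x),\ \Phi_n^0x-\Phi_n^1p\big\rangle.$$

In the situation of (7), condition (ii) implies $W_nSx\to\bar x$ and $W_nSp\to\bar p$. So (7) holds in this case too.

**Step 2.** $(P_N)$ and $(O_N)$ hold.

*Proof of Step 2.* Each $q\in M_N$ gives a constant $N$-orbit, which proves $(O_N)$. Also,

$$\|\Phi_n^Nx-q\|^2\le\|x-q\|^2-h(x),\qquad h(x)=(1-\beta)\big(\|x-Sx\|^2+a(1-b)\|D_NSx\|^2\big).$$

The function $h$ is continuous and vanishes only on $M_N$. Hence $h\ge c>0$ on the compact set where $\|x\|\le\rho$ and $d(x,M_N)^2\ge\delta^2/2$.

Along a chain with $\eta\le1$, the numbers $a_n=d(x_n,M_N)^2$ satisfy $a_{n+1}\le a_n-h(x_n)+K\eta$, where $K$ is independent of $\eta$ and of the chain. Choose $\eta\le\delta$ with $2K\eta\le\min\{c,\delta^2\}$, and apply Lemma 2.5 with $\delta^2/2$ in place of $\delta$.

**Step 3.** For $0\le k<N$, the statements $(P_{k+1})$ and $(O_{k+1})$ imply $(P_k)$.

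*Proof of Step 3.* Fix $\rho>0$ and $0<\delta\le1$. Let $Q$ be the image of the ball $\{\|x\|\le\rho\}$ under $P_{M_k}$. This is a compact subset of $M_k\subset M_{k+1}$.

We have $\langle D_k\bar x,\bar x-\bar p\rangle>0$ for $\bar x\in M_{k+1}\setminus M_k$ and $\bar p\in M_k$. This follows from Lemma 2.3 if $k\ge1$, and from strong monotonicity if $k=0$. By (7) and compactness, there are $c>0$ and $0<\theta<\delta/8$ such that, for all large $n$,

$$g_n(x,p)\ge c\quad\text{if}\quad\|x\|\le\rho,\ \ d(x,M_{k+1})\le\theta,\ \ d(x,M_k)\ge\delta/8,\ \ d(p,Q)\le\theta. \tag{8}$$

By $(O_{k+1})$ there are finitely many $(k+1)$-orbits $(p_n^i)$ such that, for all large $n$, the set $\{p_n^i\}_i$ is within Hausdorff distance $\theta$ of $Q$. For a $(k,\eta,\rho)$-chain with $\eta\le1$ that starts late enough, put

$$a_n=\min_i\|x_n-p_n^i\|^2.$$

Then $d(x_n,M_k)\le\sqrt{a_n}+\theta$. If $\|x_n\|\le\rho$, then also $\sqrt{a_n}\le d(x_n,M_k)+\theta$. Taking a minimizing index $i$ in (6), we obtain

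$$a_{n+1}\le a_n-2(1-\beta)\pi_{n,k}\,g_n(x_n,p_n^i)+K'\eta\pi_{n,k}, \tag{9}$$

with $K'$ independent of $\eta$ and of the chain.

Let $\eta'$ be given by $(P_{k+1})$ for the pair $(\rho,\theta)$. Choose $\eta\le\min\{\eta',\delta/8\}$ with $K'\eta\le(1-\beta)c$. By (5),

$$\|x_{n+1}-\Phi_n^{k+1}x_n\|\le(K+1)\lambda_{n,k}\pi_{n,k+1}.$$

Thus, for $n_0$ large, our chain is also a $(k+1,\eta',\rho)$-chain. It follows that $d(x_n,M_{k+1})\le\theta$ for all its terms if $d(x_m,M_k)\le\eta$, and for all large $n$ if the chain is infinite.

At such indices, (8) and (9) show that

$$a_n\ge\delta^2/16\quad\Longrightarrow\quad a_{n+1}\le a_n-(1-\beta)c\,\pi_{n,k}.$$

Since $\pi_{n,k}\to0$, (9) also gives $a_{n+1}\le a_n+\delta^2/16$ when $n_0$ is large. Furthermore $\sum_n\pi_{n,k}\ge\sum_n\epsilon_n=\infty$, and $d(x_m,M_k)\le\eta$ implies $a_m\le\delta^2/16$.

Lemma 2.5 now gives $a_n\le\delta^2/8$, for all terms in the first case and for large $n$ in the second. Then $d(x_n,M_k)\le\delta/\sqrt8+\delta/8<\delta$.

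**Step 4.** For $1\le k<N$, the statement $(P_k)$ implies $(O_k)$.

*Proof of Step 4.* Let $q$ lie in the relative interior of $M_k$, and let $L$ be the span of $M_k-M_k$. By (3) and Lemma 2.3, each of $I-S,D_k,\dots,D_N$ is constant on $M_k$, with a value orthogonal to $L$. By Lemma 2.4 there is $\delta\in(0,1)$ such that all these mappings take values in $L^\perp$ on the closed ball of radius $2\delta$ about $q$.

Let $\|x-q\|\le\delta$. Then $\|Sx-q\|\le\delta$. By (ii), the arguments of $T_k,\dots,T_N$ in $W_n^kSx$ are within $\delta$ of $Sx$ for large $n$, uniformly in $x$. Applying (4) to $W_n^k$, we get

$$\Phi_n^kx-x\in L^\perp\qquad(\|x-q\|\le\delta,\ n\text{ large}). \tag{10}$$

Start a $k$-orbit at $p_m=q$, with $m$ large. Suppose that $p_m,\dots,p_{n-1}$ are within $\delta$ of $q$. By (10), $p_n-q\in L^\perp$. Since $q\in M_k\subset q+L$, this gives

$$\|p_n-q\|=d(p_n,M_k).$$

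The first part of $(P_k)$, with $\rho=\|q\|+1$, bounds the right side by $\delta$. By induction, the orbit stays in the ball and the displayed identity holds for every $n$. The second part of $(P_k)$, applied to tails of the orbit with arbitrarily small tolerance, gives $p_n\to q$. The relative interior is dense in $M_k$, so $(O_k)$ follows.

**Step 5.** The sequence (1) converges to $x^*$.

*Proof of Step 5.* Steps 2–4 give $(O_1)$ and $(P_0)$. In particular, there is a bounded $1$-orbit $(p_n)$. Expanding the square shows that

$$\|(1-\beta)I-\epsilon_nA\|\le1-\beta-\bar\gamma\epsilon_n+O(\epsilon_n^2).$$

Hence, for large $n$, the mapping $\Phi_n^0$ has Lipschitz constant at most $1-\tau\epsilon_n$, where $\tau=(\bar\gamma-\alpha\gamma)/2$. By (5),

$$\|x_{n+1}-p_{n+1}\|\le(1-\tau\epsilon_n)\|x_n-p_n\|+K\epsilon_n.$$

So $\{x_n\}$ is bounded, and $(P_0)$ applied to its tails gives $d(x_n,M_0)\to0$. □

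For example, one may take $\lambda_{n,N}=1/2$ and $\lambda_{n,k}=(n+1)^{-1/N}$ for all $k<N$.

We turn to arbitrary data. The two steps of the next proof adapt the hybrid steepest descent method [21] and Browder's regularization argument [4], respectively.

**Theorem 3.2.** *Let $H$ be any Hilbert space and let $M_1\ne\emptyset$. In (1), take $\lambda_{n,k}=\lambda_k\in(0,1)$ for $k\ne N-1$. Take $\lambda_{n,N-1}=t_n\in(0,1)$, where $t_n\to0$ and $\sum t_n=\infty$. Then*

$$\lim_{\lambda_0\to0}\ \lim_{\lambda_1\to0}\cdots\lim_{\lambda_{N-2}\to0}\ \lim_{n\to\infty}x_n=x^*, \tag{11}$$

*and each of these $N$ limits exists in norm. For $N=1$, only the limit in $n$ occurs.*

**Proof.** We drop the index $n$ from those $U_{n,k}$ that do not depend on it. Put $R_0=0$ and $B_0=D_0$. For $1\le k\le N-1$, put

$$R_k=I-T_kU_{k-1},\qquad B_k=R_k+\lambda_0\cdots\lambda_{k-1}D_0.$$

Each $B_k$ is Lipschitz and strongly monotone, and depends only on $\lambda_0,\dots,\lambda_{k-1}$. By (4),

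$$U_{k-1}=I-\lambda_{k-1}R_{k-1},\qquad B_k=D_kU_{k-1}+\lambda_{k-1}B_{k-1}. \tag{12}$$

Let $z_k$ be the point of $\operatorname{VI}(M_{k+1},B_k)$. Since $z_0=x^*$, two steps suffice.

**Step 1.** $x_n\to z_{N-1}$.

*Proof of Step 1.* Write $q=z_{N-1}$, $R=R_{N-1}$ and $B=B_{N-1}$, and let $\mu$ be a constant of strong monotonicity of $B$. Set

$$u_n=Sx_n,\qquad y_n=u_n-t_nRu_n,\qquad w_n=\beta x_n+(1-\beta)W_nu_n,$$

$$a_n=\|x_n-q\|^2,\qquad\sigma_n=\|x_n-u_n\|+\|u_n-T_Ny_n\|.$$

We have $\|u_n-q\|^2\le a_n-\|x_n-u_n\|^2$ and

$$\|W_nu_n-q\|^2\le(1-\lambda_N)\|u_n-q\|^2+\lambda_N\|y_n-q\|^2-\lambda_N(1-\lambda_N)\|u_n-T_Ny_n\|^2.$$

With $s_n=(1-\beta)\lambda_Nt_n$, it follows that for some $c>0$

$$\|w_n-q\|^2\le a_n-2c\sigma_n^2-2s_n\langle Ru_n,u_n-q\rangle+t_n^2\|Ru_n\|^2.$$

Below, $K$ denotes constants independent of $n$. The points $u_n$, $W_nu_n$ and $w_n$ are within $\sigma_n$ of $x_n$, and $\sigma_n\le K(1+\sqrt{a_n})$. Expand the square of

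$$x_{n+1}-q=w_n-q-\epsilon_n\big(AW_nu_n-\gamma f(x_n)\big)$$

and replace these three points by $x_n$ in the inner products. Since $s_nB=s_nR+\epsilon_n(A-\gamma f)$, we obtain

$$a_{n+1}\le a_n-2c\sigma_n^2-2s_n\langle Bx_n,x_n-q\rangle+Ks_n\sigma_n(1+\sqrt{a_n})+Ks_n^2(1+a_n).$$

Young's inequality and strong monotonicity then give

$$a_{n+1}\le a_n-c\sigma_n^2-2s_n\big(\mu a_n+\langle Bq,x_n-q\rangle\big)+Ks_n^2(1+a_n). \tag{13}$$

In particular, $a_{n+1}\le(1-\mu s_n)a_n+Ks_n$ for large $n$. So $\{x_n\}$ is bounded and $\limsup_n(a_{n+1}-a_n)\le0$.

Fix $\delta>0$. We claim that, for large $n$, $a_n\ge\delta$ implies $a_{n+1}\le a_n-\mu\delta s_n$. Otherwise (13) yields a subsequence along which

$$c\sigma_n^2/s_n+\mu\delta+2\langle Bq,x_n-q\rangle\le o(1).$$

Along it $\sigma_n\to0$, so that $x_n-Sx_n\to0$ and $x_n-T_Nx_n\to0$. By Lemma 2.2, its weak cluster points lie in $M_N$. Hence $\liminf\langle Bq,x_n-q\rangle\ge0$ along it, a contradiction. Lemma 2.5 now gives $\limsup_na_n\le2\delta$, and $\delta$ was arbitrary.

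**Step 2.** For $1\le k\le N-1$, we have $z_k\to z_{k-1}$ as $\lambda_{k-1}\to0$.

*Proof of Step 2.* Write $\lambda=\lambda_{k-1}$, $z=z_k$, $q=z_{k-1}$, $R=R_{k-1}$ and $B=B_{k-1}$. The last three do not depend on $\lambda$. Let $\mu$ be a constant of strong monotonicity of $B$. Put $y=z-\lambda Rz$, $v=D_kq$ and $e=D_ky-v$. By Lemma 2.2,

$$\langle D_ky,z-q\rangle=\langle v,z-q\rangle+\langle e,y-q\rangle+\lambda\langle e,Rz\rangle\ge\langle v,z-q\rangle+\tfrac14\|e\|^2-\lambda^2\|Rz\|^2.$$

Since $\langle B_kz,z-q\rangle\le0$, formula (12) gives

$$\langle v,z-q\rangle+\tfrac14\|e\|^2+\lambda\mu\|z-q\|^2\le\lambda\langle Bq,q-z\rangle+\lambda^2\|Rz\|^2. \tag{14}$$

The first term is nonnegative, because $q\in M_k$ and $z\in M_{k+1}$. Also $\|Rz\|\le\|Rq\|+2\|z-q\|$. Hence $z$ stays bounded as $\lambda\to0$, and (14) shows that $\langle v,z-q\rangle\to0$ and $D_kz\to v$.

By Lemmas 2.2 and 2.3, the weak cluster points of $z$ lie in $M_k$. Therefore $\limsup\langle Bq,q-z\rangle\le0$. Dividing (14) by $\lambda$, we conclude that $z\to q$. □

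In the rest of the paper we take $C=H$, $G=0$, $A=I$ and $f=0$. Then $S=I$, and $x^*$ is the point of least norm in $M_1$. Taking the outer limits along sequences, (11) is a tower of height $N$. We show that this height is optimal.

**Theorem 3.3.** *Let $\dim H\ge N+1$. Consider the families in which $T_1,\dots,T_{N-1}$ are projections onto half-spaces and $T_N$ is the proximal mapping of a continuous convex function with a nonempty compact set of minimizers. No tower of height less than $N$ computes $x^*$ on this class.*

**Proof.** Choose orthonormal vectors $e_0,\dots,e_N$, and identify $\mathbb R^N$ with the span of $e_1,\dots,e_N$. The direction $e_0$ will hide $\operatorname{Fix}(T_N)$ from all queries, in the manner of a resisting oracle [17].

Let $Z\subset\Omega$ be $\Pi^0_N$ but not $\Sigma^0_N$, and let $(K_\omega)$ be given by Lemma 2.8. Let $s:\Omega\to[0,1]$ be continuous and injective. Identifying $\Omega\times\Omega$ with $\Omega$, apply Lemma 2.9 to the closed family

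$$K_{\xi,\omega}=s(\xi)e_0-e_N+K_\omega.$$

Take the resulting mapping $T_{\xi,\omega}$ as $T_N$. For $1\le j<N$, let $T_{N-j}$ be the projection onto $\{x:\langle x,e_j\rangle\ge2\}$. Suppose that a tower of height $m$ computes $x^*$ on these families.

**Step 1.** $\langle x^*,e_N\rangle=\mathbf 1_Z(\omega)-1$.

*Proof of Step 1.* On $K_{\xi,\omega}$, the vector $D_{N-j}x$ is a negative multiple of $e_j$. So $M_{N-j}$ is the set of maximizers of the $j$th coordinate on $M_{N-j+1}$. Hence $M_1$ is a possibly degenerate segment parallel to $e_N$, on which the last coordinate is nonpositive. Its point of least norm maximizes that coordinate, and Lemma 2.8 gives the formula.

**Step 2.** For some $\xi$, the output of every procedure in the tower is a continuous function of $\omega$.

*Proof of Step 2.* Fix $x\in H$. If $x\in K_{\xi,\omega}$, then $T_{\xi,\omega}x=x$. On the remaining set of parameters, $T_{\xi,\omega}x$ is locally constant. So a query at $x$ has only countably many possible answers.

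By induction on the number of queries, a procedure can query only countably many points as $(\xi,\omega)$ ranges over $\Omega\times\Omega$. The tower has countably many procedures. We can therefore choose $\xi$ such that $s(\xi)\ne\langle x,e_0\rangle$ for every point $x$ that any of them can query.

For this $\xi$, no query lies in $K_{\xi,\omega}$, whatever $\omega$ may be. Fix a procedure and a parameter $\omega$. By Lemma 2.9(b), the finitely many answers it receives do not change when $\omega$ is replaced by a sufficiently close parameter. The procedure then runs identically, so its output is locally constant.

**Step 3.** $m\ge N$.

*Proof of Step 3.* Take inner products with $e_N$ in Definition 2.7. By Steps 1 and 2, $\mathbf 1_Z$ is of Baire class $m$. Lemma 2.6 gives $m\ge N$. □

When the dimension is smaller than $N$, fewer limits suffice. Let $\mathcal X_{N,d}$ be the set of $N$-tuples of nonexpansive self-mappings of $\mathbb R^d$ with

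$$\emptyset\ne\operatorname{Fix}(T_N)\subset[-1,1]^d.$$

Give it the topology of pointwise convergence. It is separable and metrizable, and evaluation is jointly continuous. By Lemmas 2.2 and 2.3, every $M_k$ is nonempty, compact and convex.

**Theorem 3.4.** *The function $x^*:\mathcal X_{N,d}\to\mathbb R^d$ is of Baire class $\min\{N,d\}$, and of no smaller class.*

**Proof.** The iterates of (1), started at $0$, depend continuously on the mappings. So Theorem 3.2 shows that $x^*$ is of class $N$.

For the bound $d$, we use the standard device of enlarging a topology (cf. [12, Section 13]). A *refinement* of a second countable topology is obtained by declaring countably many closed sets to be open. It is again second countable. By induction, a set that is open after $j$ successive refinements is $\Sigma^0_{j+1}$ in the original metrizable topology.

**Step 1.** Let a set-valued map $K$ on a second countable space have closed graph and values contained in $[-1,1]^d$. After one refinement, $\{K\ne\emptyset\}$ is clopen and $K$ is continuous on it for the Hausdorff distance.

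*Proof of Step 1.* By compactness of the cube, $K$ is upper semicontinuous, and $\{K\cap B\ne\emptyset\}$ is closed for every closed ball $B$. Declare these sets open for all balls with rational centre and radius. Then $K$ is also lower semicontinuous. A ball containing the cube shows that $\{K\ne\emptyset\}$ is clopen.

**Step 2.** Let $X\subset\mathcal X_{N,d}$ carry a second countable topology at least as fine as the original one. Suppose that, for some $k\ge1$, the map $M_k$ has closed graph on $X$ and

$$M_k-M_k\subset\operatorname{ran}P,$$

where $P$ is an orthogonal projection of rank $m$ depending continuously on the point of $X$. Then $M_1$ is continuous after $m$ refinements.

*Proof of Step 2.* We use induction on $m$. If $m=0$, then $M_1=M_k$ is single-valued with closed graph and values in the cube, so it is continuous.

Let $m\ge1$. For $1\le j\le k$ put

$$K_j=\{x\in M_k:\ PD_ix=0\ \text{ for } j\le i<k\}.$$

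If $K_j\ne\emptyset$, then $K_j=M_j$. This is clear for $j=k$. If $K_{j+1}=M_{j+1}$, every point of $K_j$ solves $\operatorname{VI}(M_{j+1},D_j)$, and $D_j$ is constant on the solution set by Lemma 2.3. So the assertion follows by downward induction.

All the maps $K_j$ have closed graph. Apply Step 1 to them simultaneously. After one refinement, $X$ splits into finitely many clopen pieces, according to the least $j$ with $K_j\ne\emptyset$. On each piece, $M_j=K_j$ is continuous. Where $j=1$, nothing more is needed.

On a piece with $j>1$, continuity of $M_j$ implies that $M_{j-1}=\operatorname{VI}(M_j,D_{j-1})$ has closed graph. Let $v$ be the constant value of $D_{j-1}$ on $M_{j-1}$. Closedness of the graph and compactness of the cube show that $v$ is continuous. Moreover $Pv\ne0$, since $K_{j-1}=\emptyset$. By Lemma 2.3,

$$M_{j-1}-M_{j-1}\subset\operatorname{ran}P\cap v^\perp=\operatorname{ran}P',\qquad P'=P-\frac{\langle\cdot,Pv\rangle Pv}{\|Pv\|^2}.$$

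The projection $P'$ is continuous and has rank $m-1$. The induction hypothesis applies on each such piece. Since the pieces are clopen, the remaining $m-1$ refinements can be carried out on all of them at once.

**Step 3.** The function $x^*$ is of class $d$.

*Proof of Step 3.* Apply Step 2 with $k=N$ and $P=I$. After $d$ refinements, $M_1$ is continuous, and so is its point of least norm. Thus preimages of open sets under $x^*$ are $\Sigma^0_{d+1}$. Apply Lemma 2.6 to each coordinate.

**Step 4.** With $m=\min\{N,d\}$, the function $x^*$ is not of class $m-1$.

*Proof of Step 4.* Take $Z\in\Pi^0_m\setminus\Sigma^0_m$, and let $K_\omega\subset\mathbb R^m\subset\mathbb R^d$ be given by Lemma 2.8. Let $T_N$ be the mapping that Lemma 2.9 associates with $K_\omega-e_m$. For $1\le j<m$, let $T_{N-j}$ be the projection onto $\{x:\langle x,e_j\rangle\ge2\}$, and let the remaining mappings be $I$.

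By Lemma 2.9(a), this defines a continuous map $\Omega\to\mathcal X_{N,d}$. As in Step 1 of Theorem 3.3, $\langle x^*,e_m\rangle=\mathbf 1_Z(\omega)-1$. By Lemma 2.6, this function is not of class $m-1$. □

**Remark.** Theorem 3.4 shows that, already for two mappings of the plane, no fixed choice of parameter sequences makes (1) converge to $x^*$ for all data. So piecewise affinity cannot simply be deleted from Theorem 3.1.

The outer limits in (11) cannot in general be interchanged. Take $H=\mathbb R^2$, $N=3$, $T_3=I$ and $T_1x=x+(0,1)$. Let $T_2$ be the proximal mapping of the convex function $\varphi(s,t)=t^2/(2s)$ for $1\le s\le2$, extended by $+\infty$ elsewhere. Then $M_1=[1,2]\times\{0\}$ and $x^*=(1,0)$. The limit in $n$ is the solution of

$$z-T_2\big(z+(0,\lambda_1)\big)+\frac{\lambda_0\lambda_1}{1-\beta}\,z=0.$$

If $\lambda_0\to0$ first, Browder's theorem [4] shows that $z$ tends to the unique minimizer $(2,2\lambda_1)$ of $\varphi(s,t)-\lambda_1t$. The interchanged limit is therefore $(2,0)\neq x^*$.
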